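# A Subgradient Inequality for Subanalytic Functions and the Convergence of SGD at Local Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex theory of stochastic gradient descent (SGD) rests on the inequality $\langle x-z,g\rangle\ge f(x)-f(z)$ for subgradients $g$ at $x$. We prove a local version that needs no convexity. For every locally Lipschitz subanalytic $f$, every point $z$ and every $\varepsilon\in(0,1)$, there is a function $\Phi$ near $z$ that has a Lipschitz gradient, equals $\frac12\|x-z\|^2$ up to a factor $1\pm\varepsilon$, and satisfies $\langle\nabla\Phi(x),g\rangle\ge(1-\varepsilon)(f(x)-f(z))$ for all Clarke subgradients wherever $f(x)\ge f(z)$. As a consequence, under the Robbins–Monro conditions and locally bounded second moments, almost every SGD trajectory that accumulates at a local minimizer converges to it. The minimizer may be degenerate and nonisolated. We also show that SGD started close enough to a local minimizer has average objective gap $O(T^{-1/2})$ at any fixed confidence, with a constant depending on the objective and the minimizer. When the gradient is locally Lipschitz, the sharp almost-sure last-iterate exponents of the convex theory hold on trajectories that accumulate at a local minimizer.

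## 1 Introduction

If $f$ is convex and $g$ is a subgradient at $x$, then
$$\langle x-z,g\rangle\ge f(x)-f(z).\tag{1}$$
This inequality makes the squared distance from SGD to a minimizer an almost supermartingale (Robbins & Siegmund, 1971). With bounded second moments and stepsizes satisfying the conditions of Robbins & Monro (1951),
$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2<\infty,\tag{2}$$
the iterates converge and $\sum_t\alpha_t(f(x_t)-f^*)<\infty$. Anonymous (2026) converted this summability into almost-sure last-iterate rates for smooth convex objectives and showed that the optimal exponent for deterministic schedules is $1/3$. Their rate-transfer principle is abstract. In place of convexity, it requires a Lyapunov function whose drift is $-\alpha_t(f(x_t)-f^*)+O(\alpha_t^2)$.

Without convexity, the squared distance is not such a function. For $f(u,v)=(v-u^2)^2$ and the global minimizer $z=0$, the left side of (1) is $2(v-u^2)(v-2u^2)$, which is negative at points arbitrarily close to $z$. The usual substitute is the Łojasiewicz inequality $\|\nabla f\|\ge c|f-f(z)|^\theta$, with $f$ itself as the Lyapunov function. This approach proves convergence of the iterates for $\alpha_t\asymp t^{-p}$ with $p>2/3$ (Dereich & Kassing, 2021; Qiu et al., 2024). Its objective rate $T^{-1/(4\theta-1)}$ degrades to $T^{-1/3}$ as $\theta\to1$ (Fatkhullin et al., 2022). These losses raise a structural question:

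> *Near a local minimizer of a real-analytic or semialgebraic objective, is there always a Lyapunov function with the properties that the squared distance has in the convex case?*

We prove that there is, even for nonsmooth objectives. Our results concern locally Lipschitz subanalytic functions, a class that includes the empirical squared and cross-entropy losses of networks with ReLU or analytic activations.

1. **A subgradient inequality holds near every point.** After an arbitrarily small relative change to the values of $\frac12\|x-z\|^2$, inequality (1) holds near $z$, up to a factor $1-\varepsilon$, wherever $f(x)\ge f(z)$. The modified function still has a Lipschitz gradient.
2. **The Robbins–Monro conditions suffice at local minimizers.** Under (2) and locally bounded second moments, accumulation at a local minimizer implies convergence to it almost surely. The stepsizes may be irregular and may depend on the past.
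3. **The convex rates hold locally.** From a sufficiently close start, the average gap is $O(T^{-1/2})$ at fixed confidence. For smooth objectives, the cube-root last-iterate rates hold on trajectories that accumulate at a local minimizer.

The difficulty is that a subanalytic function can have valleys and ridges at many widely separated scales, and one potential must respect all of them. We first solve the problem for a bounded number of points, using resolution of singularities. A Lipschitz selection theorem then yields a vector field on a whole ball. Finally, we turn this field into a gradient by corrections along a stratification.

**Related work and positioning.** Davis et al. (2020) proved that the cluster points of bounded stochastic subgradient trajectories on stratifiable functions are critical. Convergence to a single point under a Łojasiewicz inequality was proved by Tadić (2015) for $p>3/4$. Dereich & Kassing (2021) reached $p>2/3$ under a moment condition that reduces to finite variance at local minima, and Qiu et al. (2024) obtained that range with finite variance in general. For nonsmooth subanalytic objectives, Lai & Song (2025) proved convergence of bounded deterministic subgradient sequences with decreasing steps of order $1/t$. These theorems allow any critical limit. Ours is restricted to local minimizers, where it covers all of (2), finite-variance noise and nonsmoothness together. Fehrman et al. (2020) obtained local rates near nondegenerate manifolds of minimizers. In the convex setting, Peng et al. (2026) showed that clipping raises the almost-sure exponent from $1/3$ to $2/5$.

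On the geometric side, Kurdyka et al. (2000) established an asymptotic Euler identity along gradient trajectories of analytic functions. Theorem 2.1 is an Euler-type relation on a full neighborhood, which is needed because noise moves the iterate between trajectories. We rely on the Lipschitz stratifications of Mostowski (1985) and Parusiński (1994). Lai & Song (2025) and Chzhen & Schechtman (2026) used them to follow iterates from one stratum to another. We use them to build a single potential.

## 2 Problem Setup and Main Results

Throughout, $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz and *subanalytic*, meaning that its graph over each closed ball is a subanalytic set (Bierstone & Milman, 1988). Real-analytic functions, locally Lipschitz semialgebraic functions, and compositions of such maps qualify. We write $\partial f$ for the Clarke subdifferential.

On a space with filtration $(\mathcal F_t)$, SGD is the recursion
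$$x_{t+1}=x_t-\alpha_tg_t,$$
where $x_t$ and $\alpha_t>0$ are $\mathcal F_t$-measurable and $g_t$ is $\mathcal F_{t+1}$-measurable. With $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$, we assume
$$\mathbb E_tg_t\in\partial f(x_t),\qquad\mathbb E_t\|g_t\|^2\le\varsigma(x_t)^2\tag{3}$$
for some locally bounded function $\varsigma$. This includes the ABC condition used by Anonymous (2026).

**Theorem 2.1** (Subgradient inequality without convexity). *For every $z\in\mathbb R^d$ and $\varepsilon\in(0,1)$, there are an open ball centered at $z$, a function $\Phi$ with Lipschitz gradient on that ball, and $M<\infty$, such that for all $x$ in the ball and all $g\in\partial f(x)$,*
$$(1-\varepsilon)\|x-z\|^2\le2\Phi(x)\le(1+\varepsilon)\|x-z\|^2,\tag{4}$$
$$\langle\nabla\Phi(x),g\rangle=\kappa\,\big(f(x)-f(z)\big)\quad\text{for some }\kappa=\kappa(x,g)\in[1-\varepsilon,M].\tag{5}$$

The radius, $M$ and the Lipschitz constant of $\nabla\Phi$ depend on $f$, $z$ and $\varepsilon$. Near a local minimizer, the right side of (5) is at least $(1-\varepsilon)(f(x)-f(z))$. This leads to the remaining results.

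**Theorem 2.2** (Robbins–Monro convergence at local minimizers). *Assume (3). Almost every trajectory that satisfies (2) and has a local minimizer $x_\infty$ as a cluster point satisfies*
$$x_t\to x_\infty,\qquad\sum_t\alpha_t\,|f(x_t)-f(x_\infty)|<\infty.$$

Boundedness of the trajectory is not assumed. The case of zero noise covers the deterministic subgradient method.

**Proposition 2.3** (Finite-time bound). *For each local minimizer $z$ there are $r_0,H>0$, depending only on $f$ and $z$, with the following property. Let $0<r\le r_0$, and assume (3) with $\varsigma\le\sigma$ on the closed ball $\bar B(z,r)$, where $\sigma>0$. Let the stepsizes and $x_0\in\bar B(z,r)$ be deterministic, and let $\tau$ be the first exit time from this ball. Then*
$$\frac{r^2}2\,\mathbb P(\tau\le T)+\mathbb E\sum_{t<\min(\tau,T)}\alpha_t\big(f(x_t)-f(z)\big)\le\frac32\|x_0-z\|^2+H\sigma^2\sum_{t<T}\alpha_t^2.\tag{6}$$
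*In particular, let $\delta\in(0,1)$, $0<D\le r\sqrt{\delta/10}$, $\|x_0-z\|\le D$ and $\alpha_t=D/(\sigma\sqrt{HT})$. With probability at least $1-\delta$, we have $\tau>T$ and*
$$\frac1T\sum_{t<T}\big(f(x_t)-f(z)\big)\le\frac{5\sigma D\sqrt H}{\delta\sqrt T}.\tag{7}$$

The exponent in (7) is the classical convex one, whatever the Łojasiewicz exponent of $f$.

**Corollary 2.4** (Cube-root rates without convexity). *Assume (3), and suppose that $f$ has a locally Lipschitz gradient and the schedule is deterministic. The following statements hold for almost every trajectory that accumulates at a local minimizer $x_\infty$.*

1. *If $\alpha_t\asymp t^{-p}$ with $p\in(1/2,1)$, and if $0<q\le1-p$ and $q<2p-1$, then $f(x_t)-f(x_\infty)=o(t^{-q})$.*
2. *If eventually $\alpha_t=t^{-2/3}/h(t)$, where $h(t)^3=\log t\,(\log\log t)^{1+\delta}$ and $\delta>0$, then $f(x_t)-f(x_\infty)=o(t^{-1/3}h(t))$.*

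*In the first statement, no exponent above $\min\{1-p,2p-1\}$ is valid for all such instances.*

Exponents of this type also arise under gradient domination (Weissmann et al., 2025). Here they follow from the convex argument itself, with $2\Phi$ in place of the squared distance.

Appendices A and B prove Theorem 2.1. Appendix C proves its consequences.

## 3 Proof Overview

Take $z=0$ and $f(0)=0$. We seek a potential whose gradient changes $\log|f|$ at a rate between $1-\varepsilon$ and $M$.

### 3.1 From finitely many points to a logarithmic potential

A Lipschitz stratification provides many vector fields with a bounded effect on $\log|f|$, namely the Lipschitz fields tangent to its strata. We show that every Lipschitz field vanishing at $0$ is the sum of such a field and a Lipschitz gradient (Lemma A.7). Hence a Lipschitz error can be replaced by a gradient, at the cost of a bounded change in the rate. To make this cost negligible, we first aim for the unbounded rate $\log(1/|f|)$.

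For a monomial $\xi(s)$, the field $\sum_as_a\log(1/|s_a|)\,\partial/\partial s_a$ changes $\log|\xi|$ at rate $\log(1/|\xi|)$. Given a bounded number of points, resolution of singularities turns their coordinate differences and their objective values into monomials simultaneously, up to nonvanishing factors. This assigns suitable velocities to those points (Lemma B.1).

After a tangential correction, these velocities differ by a Lipschitz error from the gradient of one explicit function, which does not depend on the chosen points. The finiteness principle of Fefferman & Shvartsman (2018) then gives a potential $G$ on the whole ball with
$$\langle\nabla G,\nabla f\rangle=f\cdot\big(\log(1/|f|)+O(1)\big).$$

### 3.2 Removing the logarithm

The Hessian of $G$ grows logarithmically near the strata, and dividing $G$ by a single logarithm would destroy its smoothness. We therefore split $G$ into finitely many pieces. Each piece vanishes on one closed set, and its Hessian grows at most like the logarithm of the distance to that set.

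Each piece then receives its own slowly varying weight. The weights are small enough to bound every Hessian. Two weights differ substantially only where the earlier piece contributes little to the rate, so the weighted sum retains a positive rate.

## 4 Further discussions

### 4.1 Scope of the assumptions

Square summability cannot be dropped from Theorem 2.2 for any bounded deterministic schedule. Take $f=0$ on $\mathbb R$ and let the $g_t$ be independent random signs. If $\sum_t\alpha_t^2=\infty$, the iterates oscillate between $\pm\infty$ with bounded steps. They have a cluster point, which is a minimizer, but they do not converge.

We make no convergence claim for trajectories that accumulate only at nonminimizing critical points. Theorem 2.1 holds there too, but $\Phi$ increases along the subgradient flow where $f<f(z)$.

The proof gives no explicit bound on $r_0$ or $H$, so (7) is not uniform over objectives or dimensions. Condition (3) also requires a Clarke subgradient in the mean, which automatic differentiation need not supply at nonsmooth points.

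## 5 Conclusion

Near any local minimizer, a locally Lipschitz subanalytic objective admits a potential with the size, smoothness and drift that the convex analysis of SGD uses. Convergence under the Robbins–Monro conditions, the local $T^{-1/2}$ average rate and, for smooth objectives, the cube-root last-iterate rates follow. Bounding the constants for structured classes, such as polynomials of a given degree, remains open.

## Reproducibility Statement

The proofs are given in full below, and the external geometric theorems are stated in Appendix A.1. The proofs have not been formally verified.

## A Preliminary Results

In Appendices A and B, we take $z=0$ and $f(0)=0$, and $\mathbb B$ is the closed ball of radius $1/10$ about $0$. Constants may depend on $f$ and on earlier choices, but not on the points under consideration. The class $C^{1,1}$ consists of functions with Lipschitz gradient. Bounds on derivatives of locally Lipschitz maps are understood almost everywhere.

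We use the following *gluing rule*. If a continuous map on $\mathbb B$ vanishes on a closed set $Y$, and is locally Lipschitz with derivative bounded by $C$ off $Y$, then it is $C$-Lipschitz. To see this, cut any segment at its first and last points in $Y$.

### A.1 Quoted theorems

**Fact A.1** (Parusiński, 1994; see also Nguyen & Valette, 2016). *There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=\mathbb B$, with $0\in X^0$, such that each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold, and $f$ is $C^1$ on $\Omega:=\mathbb B\setminus X^{d-1}$. Write $\mathcal T_x$ for the tangent space at $x$ of the manifold containing $x$, and call a vector field $v$* tangent *if $v(x)\in\mathcal T_x$ throughout its domain. The sets can be chosen so that:*

*(a) If $W$ is compact and $X^{j-1}\cup\{0\}\subset W\subset X^j$, every Lipschitz tangent field $v$ on $W$ extends to a tangent field on $\mathbb B$ with Lipschitz constant at most $C\operatorname{Lip}(v)$.*

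*(b) Every Lipschitz tangent field $v$ on $\mathbb B$ satisfies $|\langle v,\nabla f\rangle|\le C\operatorname{Lip}(v)\,|f|$ on $\Omega$.*

Part (a) is the extension property that characterizes Lipschitz stratifications. Part (b) is Parusiński's estimate for derivatives of subanalytic functions along tangent fields. It persists under refinement, so a Lipschitz refinement of a stratification satisfying (b) has both properties.

**Fact A.2** (Kurdyka, 1992). *Every bounded subanalytic subset of $\mathbb R^d$ is a finite union of quasiconvex sets, that is, sets in which any two points $q,q'$ are joined by an arc of length at most $C\|q-q'\|$.*

**Fact A.3** (Uniformization and normal crossings; Bierstone & Milman, 1988). *Let $K\subset\mathbb R^n$ be compact and subanalytic, and fix finitely many linear functions on $\mathbb R^n$. Then $K$ is the image of a compact real-analytic manifold under an analytic map with the following property. Near each point of the manifold there are coordinates $s$ in which the pullback of each given function is either identically zero or a monomial $s^\mu$ times a nonvanishing analytic function.*

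**Fact A.4** (Fefferman & Shvartsman, 2018). *Let $\mathcal K(x)\subset\mathbb R^d$ be nonempty compact convex sets indexed by a metric space. Suppose that on every set of at most $2^d$ points there is a selection $v(x)\in\mathcal K(x)$ with Lipschitz constant at most $\lambda$. Then there is a selection on the whole space with Lipschitz constant at most $C_d\lambda$.*

**Fact A.5** (Whitney extension and regularized distance; Stein, 1970, Ch. VI). *Let $Y\subset\mathbb B$ be closed and nonempty.*

*(a) Suppose that $u:Y\to\mathbb R^d$ satisfies $\|u(q)-u(q')\|\le\lambda\|q-q'\|$ and $|\langle u(q),q'-q\rangle|\le\lambda\|q-q'\|^2$. Then there is $\psi$ on $\mathbb R^d$ with $\operatorname{Lip}(\nabla\psi)\le C_d\lambda$ such that $\psi=0$ and $\nabla\psi=u$ on $Y$.*

*(b) Let $e:=\operatorname{dist}(\cdot,Y)$. There is a Lipschitz function $r$, smooth off $Y$, with $e/C\le r\le e$ and with $\|\nabla^2r\|\le C/e$ off $Y$.*

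### A.2 Splitting vector fields

Let $P_x$ be the orthogonal projection onto $\mathcal T_x$, and put $P_x^\perp:=I-P_x$. Decompose each $X^j\setminus X^{j-1}$ by Fact A.2. List the pieces as $\Gamma_0=\{0\},\Gamma_1,\dots,\Gamma_m$ in order of nondecreasing $j$, and define
$$Y_i:=\overline{\Gamma_0}\cup\dots\cup\overline{\Gamma_i},\qquad e_i:=\operatorname{dist}(\cdot,Y_i),\qquad\ell_i:=\log(1/e_i).$$
Then $Y_m=\mathbb B$. If $i\ge1$ and $\Gamma_i\subset X^j\setminus X^{j-1}$, then $X^{j-1}\subset Y_{i-1}\subset Y_i\subset X^j$. On $\mathbb B$ we have $1/10\ge e_0\ge\dots\ge e_m=0$.

Let $r_i$ be a regularized distance to $Y_i$, with $r_0=\|x\|$. Set $e_{-1}=r_{-1}=1$.

**Lemma A.6** (One piece). *Let $1\le i\le m$ and $\eta>0$. Let $v$ be a $1$-Lipschitz field on $\mathbb B$ that vanishes on $Y_{i-1}$. There are a function $\psi$ and a tangent field $w$ on $\mathbb B$ such that*
$$\psi=0,\quad\nabla\psi=P^\perp v,\quad w=Pv\qquad\text{on }Y_i,$$
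*with $\operatorname{Lip}(\nabla\psi)+\operatorname{Lip}(w)\le C_\eta$ and $|\psi|\le\eta\,e_{i-1}^2$.*

*Proof.* Let $\Gamma_i\subset X^j\setminus X^{j-1}$ and $q\in Y_i\setminus Y_{i-1}$. Given a unit vector in $\mathcal T_q$, apply Fact A.1(a) to the field equal to that vector at $q$ and to zero on $Y_{i-1}$. The extension shows that the vector lies within $C\|q-q'\|/e_{i-1}(q)$ of $\mathcal T_{q'}$. For $q'\in X^j\setminus X^{j-1}$ the two tangent spaces have equal dimension, so
$$\|P_q-P_{q'}\|\le C\|q-q'\|/e_{i-1}(q).\tag{S1}$$
The velocity of an arc in $\Gamma_i$ is tangent almost everywhere. Integrating (S1) along the arcs of Fact A.2 and passing to the closure gives
$$\|P_q^\perp(q'-q)\|\le C\|q-q'\|^2/e_{i-1}(q)\qquad(q'\in Y_i\setminus Y_{i-1}).\tag{S2}$$

Put $u:=P^\perp v$ on $Y_i$, and note that $\|v(q)\|\le e_{i-1}(q)$. The conditions of Fact A.5(a) hold on $Y_i$ with $\lambda=C$. For pairs outside $Y_{i-1}$, this follows from (S1) and (S2). If $q'\in Y_{i-1}$, it follows from $u(q')=0$ and $\|u(q)\|\le\|q-q'\|$. In particular, $Pv=v-u$ is Lipschitz on $Y_i$, and Fact A.1(a) provides $w$.

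For $\gamma\in(0,1)$, also set $u=0$ on the closed set $F:=\{x\in\mathbb B:e_i\ge\gamma e_{i-1}\}$, which meets $Y_i$ exactly in $Y_{i-1}$. For $q\in Y_i$ and $x\in F$,
$$\|u(q)\|\le e_{i-1}(x)+\|x-q\|\le2\|x-q\|/\gamma.$$
Fact A.5(a) therefore applies on $Y_i\cup F$ with $\lambda=C/\gamma$ and gives $\psi$. Off $F$, expansion about a nearest point of $Y_i$ yields
$$|\psi|\le2e_{i-1}e_i+Ce_i^2/\gamma\le C\gamma e_{i-1}^2.$$
Choose $\gamma$ with $C\gamma\le\eta$. □

**Lemma A.7** (Gradient plus tangent field). *Let $0\le k\le m$ and $\eta>0$. Let $v$ be a Lipschitz field on $\mathbb B$ that is tangent on $Y_k$. There is $\psi$ such that $v-\nabla\psi$ is tangent on $\mathbb B$, $\nabla\psi=0$ on $Y_k$, and*
$$\operatorname{Lip}(\nabla\psi)\le C_\eta\operatorname{Lip}(v),\qquad|\psi|\le\eta\operatorname{Lip}(v)\,e_k^2.$$

*Proof.* By scaling, assume $\operatorname{Lip}(v)=1$. Subtract a tangent extension of $v|_{Y_k}$ to obtain a field $v_k$ that vanishes on $Y_k$.

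Suppose that $v_{i-1}$ vanishes on $Y_{i-1}$ and has Lipschitz constant at most $c_{i-1}$, independent of $v$. Apply Lemma A.6 to $v_{i-1}/c_{i-1}$ with tolerance $\eta/(mc_{i-1})$, and multiply the outputs by $c_{i-1}$. This gives $\psi_i$ and a tangent field $w_i$ such that $v_i:=v_{i-1}-\nabla\psi_i-w_i$ vanishes on $Y_i$ and $|\psi_i|\le\eta e_k^2/m$. All Lipschitz constants remain bounded independently of $v$. Since $v_m=0$, the function $\psi:=\sum_{i>k}\psi_i$ has the stated properties. □

### A.3 Compatible functions

Call a $C^1$ function *compatible* if its gradient is tangent. Sums, products and smooth functions of compatible functions are compatible. On $\Omega':=\Omega\cap\{f\ne0\}$, write
$$\mathcal D\varphi:=\frac{\langle\nabla\varphi,\nabla f\rangle}f,\qquad\Lambda:=\log\frac1{|f|}.$$
The operator $\mathcal D$ obeys the product and chain rules. By Fact A.1(b),
$$|\mathcal D\varphi|\le C\operatorname{Lip}(\nabla\varphi)\quad\text{for compatible }\varphi\in C^{1,1}(\mathbb B).\tag{S3}$$

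**Corollary A.8** (Compatible logarithms). *For each $k<m$ there is a compatible, locally $C^{1,1}$ function $L_k\ge2$ on $\mathbb B\setminus Y_k$ such that*
$$L_k=\ell_k+O(1),\qquad\|\nabla L_k\|\le C/e_k,\qquad\|\nabla^2L_k\|\le C/e_k^2,\qquad|\mathcal DL_k|\le C/e_k^2.\tag{S4}$$

*Proof.* By the gluing rule, $r_k^2$ is $C^{1,1}$, with zero gradient on $Y_k$. Lemma A.7 applied to this gradient gives a compatible $E_k=r_k^2-\psi\in C^{1,1}$ with $|\psi|\le r_k^2/2$. Take $L_k:=-\frac12\log E_k$ and use (S3). □

## B Proof of Theorem 2.1

### B.1 Scaling finitely many points

**Lemma B.1.** *There is a constant $C$ such that every set $E\subset\mathbb B$ of at most $2^d+1$ points carries a tangent field $\omega$ with*
$$\Big\|\omega(y)-\omega(x)-(y-x)\log\frac1{\|y-x\|}\Big\|\le C\|y-x\|\qquad(x\ne y\in E),\tag{S5}$$
$$\big|\langle\omega,\nabla f\rangle/f-\Lambda\big|\le C\qquad\text{on }E\cap\Omega'.\tag{S6}$$

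*Proof.* Write $E=\{y_1,\dots,y_n\}$ with $y_k\in X^{j_k}\setminus X^{j_k-1}$. There are finitely many patterns $(j_k)$, so we may fix one. Apply Fact A.3 to
$$K:=\{(x_1,\dots,x_n,f(x_1),\dots,f(x_n)):x_k\in X^{j_k}\}.$$
As linear functions, take the coordinates of all differences $x_k-x_l$ and the last $n$ coordinates. Cover the resulting manifold by finitely many compact subsets of charts.

Lift the configuration $E$ to a point $s$ in one of these subsets. Move $s$ along the line with velocity $\dot s_a=s_a\log(1/|s_a|)$, where $0\log(1/0):=0$. This velocity is uniformly bounded. So is $\log|u|$, together with its gradient, for every nonvanishing factor $u$. Hence each chosen function $\xi=s^\mu u$ satisfies
$$\dot\xi=\xi\big(\log(1/|s^\mu|)+O(1)\big)=\xi\log(1/|\xi|)+O(|\xi|).\tag{S7}$$
If $\xi(s)=0$, then $\xi$ vanishes along the whole line and $\dot\xi=0$.

Let $\omega(y_k)$ be the resulting velocity of $x_k$. The curve $x_k$ stays in $X^{j_k}$ and, for small times, outside the closed set $X^{j_k-1}$. Thus $\omega$ is tangent. Taking $\xi=f(x_k)$ in (S7) gives (S6).

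If $\xi$ is a coordinate of a difference of length $h$, then $\xi\log(1/|\xi|)=\xi\log(1/h)+O(h)$, because $|\xi|\log(h/|\xi|)\le h$. This gives (S5). □

### B.2 A logarithmic potential

Fix $1\le i\le m$. Apply Lemma A.6, after scaling, to each column of the matrix $r_{i-1}I$. We obtain a $C^{1,1}$ map $\tilde n_i:\mathbb B\to\mathbb R^d$ and a Lipschitz matrix field $\tilde A_i$ with tangent columns, such that
$$\tilde n_i=0,\qquad\nabla\tilde n_i=r_{i-1}P^\perp,\qquad\tilde A_i=r_{i-1}P\qquad\text{on }Y_i.$$
Off $Y_{i-1}$, put $n_i:=\tilde n_i/r_{i-1}$ and $A_i:=\tilde A_i/r_{i-1}$. Also put $n_0(x):=x$ and $A_0:=0$.

Let $q$ be a nearest point of $Y_i$ to $x$. Expanding about $q$ and using $r_{i-1}(q)=r_{i-1}(x)+O(e_i)$ gives
$$n_i=P_q^\perp(x-q)+O\Big(\frac{e_i^2}{e_{i-1}}\Big),\quad\nabla n_i=P_q^\perp+O\Big(\frac{e_i}{e_{i-1}}\Big),\quad A_i=P_q+O\Big(\frac{e_i}{e_{i-1}}\Big).\tag{S8}$$
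The quotient rule and Fact A.1(b) give
$$\|\nabla^2n_i\|+\|\nabla A_i\|\le C/e_{i-1},\qquad\|A_i^\top\nabla f\|\le C|f|/e_{i-1}\ \text{ on }\Omega.\tag{S9}$$

For $0\le i<m$, define off $Y_i$
$$\lambda_i:=\log\frac{e_{i-1}}{e_i},\qquad\tilde\lambda_i:=\log\frac{r_{i-1}}{r_i},\qquad Q_i:=\tfrac12\tilde\lambda_i\|n_i\|^2,\qquad U_i:=\lambda_in_i.$$
Extend $Q_i$ and $U_i$ by zero on $Y_i$, and put $U:=\sum_iU_i$. We have $0\le\lambda_i\le\ell_i$ and $\tilde\lambda_i=\lambda_i+O(1)$. Both logarithms have gradient $O(1/e_i)$, and $\nabla^2\tilde\lambda_i=O(1/e_i^2)$. Therefore, off $Y_i$,
$$\|\nabla^aQ_i\|\le Ce_i^{2-a}(1+\lambda_i)\qquad(a=0,1,2).\tag{S10}$$
In particular, $Q_i$ is $C^1$ on $\mathbb B$ with zero gradient on $Y_i$. Moreover,
$$\nabla Q_i-U_i=(\tilde\lambda_i-\lambda_i)(\nabla n_i)^\top n_i+\lambda_i\big[(\nabla n_i)^\top n_i-n_i\big]+\tfrac12\|n_i\|^2\nabla\tilde\lambda_i.$$
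By (S8) and (S9), the bracket is $O(e_i^2/e_{i-1})$ and its derivative is $O(e_i/e_{i-1})$. Since $\lambda_ie_i/e_{i-1}\le1$, each of the three terms is $O(e_i)$ with bounded derivative. By the gluing rule,
$$\nabla Q_i-U_i\ \text{ is Lipschitz on }\mathbb B.\tag{S11}$$

**Proposition B.2** (Logarithmic potential). *There is $\psi\in C^{1,1}(\mathbb B)$, with $\psi(0)=0$ and $\nabla\psi(0)=0$, such that $G:=\sum_{i<m}Q_i-\psi$ is compatible and $\mathcal DG=\Lambda+O(1)$ on $\Omega'$.*

*Proof.* Fix an ordered set $E\subset\mathbb B$ that contains $0$ and has at most $2^d+1$ points. To $x\in E$ and $\rho\in(0,1)$ attach two labels:

- $i=i(x,\rho)$ is the index with $e_i(x)\le\rho<e_{i-1}(x)$;
- $c=c(x,\rho)$ is the first point of $E$ with $\|x-c\|\le\rho$.

Splitting the integrals according to the value of $i$ gives
$$U(x)=\int_0^1n_i(x)\frac{d\rho}\rho,\qquad\int_0^1\frac{d\rho}{e_{i-1}(x)}\le m+1.\tag{S12}$$
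Define
$$V(x):=\int_0^1A_i(x)(x-c)\frac{d\rho}\rho\qquad(x\in E).$$
This field is tangent. By (S9) and (S12), $|\langle V,\nabla f\rangle|\le C|f|$ on $E\cap\Omega$.

We claim that $U+V$ satisfies the increment bound (S5). Write
$$(U+V)(x)=\int_0^1S_{i,c}(x)\frac{d\rho}\rho,\qquad S_{i,c}(x):=n_i(x)+A_i(x)(x-c).$$
By (S8), $\|S_{i,c}(x)\|\le C\rho$. Fix distinct $x,y\in E$ and put $h:=\|x-y\|$. Call $\rho$ exceptional if $\rho\le2h$ or if $x$ and $y$ have different labels.

The labels are determined by comparing $\rho$ with a bounded number of $1$-Lipschitz functions. Hence the exceptional set has Lebesgue measure $O(h)$, and it contributes $O(h)$ to each of the two integrals. Its complement has measure $\log(1/h)+O(1)$ with respect to $d\rho/\rho$.

For nonexceptional $\rho$, every point of the segment $[x,y]$ satisfies $e_{i-1}\ge e_{i-1}(x)/2$ and $e_i\le2\rho$, and lies within $2\rho$ of $c$. By (S8) and (S9), $\nabla S_{i,c}=I+O(\rho/e_{i-1}(x))$ near that segment. Therefore
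$$S_{i,c}(y)-S_{i,c}(x)=y-x+O\big(h\rho/e_{i-1}(x)\big).$$
Integrating and using (S12) proves the claim.

Take $\omega$ from Lemma B.1 and put $v:=\omega-V-U$ on $E$. By the claim, $v$ is $C$-Lipschitz. Also $v(0)=0$, since $\mathcal T_0=\{0\}$ and $U(0)=0$. Thus, for a constant $C_1$ independent of $E$, each $v(x)$ belongs to the set $\mathcal K(x)$ of vectors $u$ satisfying
$$\|u\|\le C_1,\qquad U(x)+u\in\mathcal T_x,\qquad\Big|\frac{\langle U(x)+u,\nabla f(x)\rangle}{f(x)}-\Lambda(x)\Big|\le C_1\ \text{ if }x\in\Omega'.$$
These sets are compact and convex and do not depend on $E$. Since $E$ was arbitrary, they are nonempty and satisfy the hypothesis of Fact A.4. We obtain a Lipschitz selection $\bar v$ on all of $\mathbb B$.

By (S11), the field $\sum_i\nabla Q_i-U-\bar v$ is Lipschitz, and it vanishes at $0$. Lemma A.7 with $k=0$ writes it as $\nabla\psi+w$, where $w$ is Lipschitz and tangent. Then $\nabla G=(U+\bar v)+w$ is tangent. The definition of $\mathcal K$ and Fact A.1(b) give $\mathcal DG=\Lambda+O(1)$. □

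### B.3 Separating the scales

Say that $\varphi\in C^1(\mathbb B)$ has *order $k$* if it vanishes together with its gradient on $Y_k$, is locally $C^{1,1}$ off $Y_k$, and satisfies there
$$\|\nabla^a\varphi\|\le Ce_k^{2-a}\ell_k\qquad(a=0,1,2).$$
By (S10), $Q_k$ has order $k$. The function $\psi$ of Proposition B.2 has order $0$. Only the zero function has order $m$.

**Lemma B.3.** *Let $k<m$ and $\eta>0$. Suppose that $R$ has order $k$ and $\nabla R$ is tangent on $Y_{k+1}$. There is a function $\delta$ of order $k+1$ such that $R-\delta$ is compatible and has order $k$, and*
$$|\delta|\le\eta\,e_k^2\ell_k,\qquad|\mathcal D(R-\delta)|\le C\ell_k\qquad\text{off }Y_k.$$

*Proof.* Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(s-j)^2=1$. For $j\ge1$, put $\chi_j:=\chi(L_k-j)$, extended by zero on $Y_k$. These functions are compatible, and $\sum_j\chi_j^2=1$ off $Y_k$. On the support of $\chi_j$ we have $\ell_k\asymp j$. By (S4),
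$$\|\nabla^a\chi_j\|\le Ce_k^{-a},\qquad|\mathcal D\chi_j|\le Ce_k^{-2}.$$

The gradient of $\chi_jR$ is therefore $Cj$-Lipschitz on $\mathbb B$, and it is tangent on $Y_{k+1}$. For any $\eta'>0$, Lemma A.7 gives $\psi_j$ such that $\chi_jR-\psi_j$ is compatible and
$$|\psi_j|\le\eta'j\,e_{k+1}^2,\qquad\|\nabla\psi_j\|\le C_{\eta'}j\,e_{k+1},\qquad\operatorname{Lip}(\nabla\psi_j)\le C_{\eta'}j.$$

Set $\delta:=\sum_j\chi_j\psi_j$. This sum is locally finite off $Y_k$, with at most two nonzero terms at each point. Since $e_{k+1}\le e_k$ and $\ell_k\le\ell_{k+1}$, the product rule shows that $\delta$ has both order $k$ and order $k+1$. For small $\eta'$, it satisfies $|\delta|\le\eta e_k^2\ell_k$.

Finally, $R-\delta=\sum_j\chi_j(\chi_jR-\psi_j)$ is compatible. By (S3), applying $\mathcal D$ to the $j$th term gives $O(j)+O(je_k^2)\,O(e_k^{-2})$ on its support, which is $O(\ell_k)$. □

Fix $\eta:=\varepsilon/(8m)$ and put $\delta_{-1}:=-\psi$. For $k=0,\dots,m-1$ in turn, apply Lemma B.3 to $R_k:=Q_k+\delta_{k-1}$ to obtain $\delta_k$, and define
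$$G_k:=Q_k+\delta_{k-1}-\delta_k.\tag{S13}$$
The hypotheses hold at each step. The function $R_k$ has order $k$, and
$$R_k=G-\sum_{i<k}G_i-\sum_{i>k}Q_i.$$
Here $G$ and the earlier $G_i$ are compatible, while $\nabla Q_i=0$ on $Y_{k+1}$ for $i>k$.

The last remainder $\delta_{m-1}$ has order $m$, so it is zero. Thus $G=\sum_{k<m}G_k$, each $G_k$ has order $k$, and $|\mathcal DG_k|\le C\ell_k$ off $Y_k$.

### B.4 Completion of the proof

**Step 1: discard scales much smaller than $|f|$.** Let $r_Z$ be a regularized distance to $Z:=\mathbb B\cap\{f=0\}$. The Łojasiewicz inequality bounds a power of $\operatorname{dist}(\cdot,Z)$ by $C|f|$ on $\mathbb B$ (Bierstone & Milman, 1988, Theorem 6.4). Since $r_Z\le1/10$, there is an integer $N\ge2$ with $\zeta:=r_Z^N\le f^2$. Since $f$ is Lipschitz on $\mathbb B$, at points near $0$ with $f\ne0$ we also have
$$\log(1/\zeta)\le C\Lambda,\qquad L_0\le\Lambda+C.\tag{S14}$$

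Choose a smooth $\vartheta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. Put $\hat G_k:=\vartheta(r_k/\zeta)\,G_k$ off $Y_k$, and $\hat G_k:=0$ on $Y_k$. We have $\|\nabla\zeta\|\le C$ and $\|\nabla^2\zeta\|\le C/\zeta$, and the cutoff varies only where $\zeta\asymp e_k$. Its $a$th derivative is thus $O(e_k^{-a})$, and $\hat G_k$ has order $k$. Also $\hat G_0=G_0$, because $\zeta\le\|x\|^2\le r_0/10$.

The gradients of $\hat G_k$ and $G_k$ differ only where $r_k\le2\zeta$. There $e_k\le Cf^2$, so both gradients are $O(e_k\ell_k)=O(|f|)$. Since $\nabla f$ is bounded, we obtain on $\Omega'$
$$\sum_k\mathcal D\hat G_k=\Lambda+O(1),\qquad|\mathcal D\hat G_k|\le CL_k\ \text{ off }Y_k.\tag{S15}$$

**Step 2: define the potential.** For a parameter $\beta\ge2$, set
$$w_k:=\Big(\sum_{i\le k}\beta^{-i}L_i\Big)^{-1}\ \text{ off }Y_k,\qquad\Phi:=\sum_{k<m}w_k\hat G_k,\tag{S16}$$
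with the $k$th term equal to zero on $Y_k$. In the rest of the proof, $C$ is independent of $\beta$. From the definition and (S4),
$$w_k\le\min\Big\{\frac1{L_0},\frac{\beta^k}{L_k}\Big\},\qquad\|\nabla^aw_k\|\le\frac{Cw_k^2}{e_k^a}\ \ (a=1,2),\qquad|\mathcal Dw_k|\le\frac{Cw_k^2}{e_k^2}.\tag{S17}$$
Hence $\|\nabla^a(w_k\hat G_k)\|\le C\beta^ke_k^{2-a}$ for $a=0,1,2$. By the gluing rule, $\Phi\in C^{1,1}(\mathbb B)$.

**Step 3: prove (4).** We have $Q_0=\frac12\|x\|^2\ell_0$ and $|\psi|\le C\|x\|^2$. For $k\ge1$, (S10) gives $|Q_k|\le Ce_{k-1}^2\le C\|x\|^2$. For $k\ge0$ we have $|\delta_k|\le\eta\|x\|^2\ell_0$, because $s^2\log(1/s)$ increases on $(0,1/10]$. Substituting (S13) into (S16) and using $w_k\le w_0=1/L_0$ gives
$$\Big|\Phi(x)-\frac{\ell_0}{2L_0}\|x\|^2\Big|\le\frac{C+2m\eta\,\ell_0}{L_0}\|x\|^2.$$
As $x\to0$, we have $L_0\to\infty$ and $\ell_0/L_0\to1$. Since $4m\eta=\varepsilon/2$, (4) holds near $0$.

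**Step 4: prove (5).** By (S15) and (S17), $|\mathcal D\Phi|\le C\beta^m$ on $\Omega'$.

For the lower bound, fix $x\in\Omega'$ near $0$. Let $K$ be the largest index with $r_K(x)\ge\zeta(x)$; the index $0$ qualifies. For $k>K$, the function $\hat G_k$ vanishes near $x$. For $k\le K$, we have $x\notin Y_k$, and (S14) gives $L_k\le C\ell_K\le C\Lambda$. The choice of weights now yields
$$0\le(w_k-w_K)L_k=(w_kL_k)\,w_K\sum_{k<i\le K}\beta^{-i}L_i\le\frac C\beta\,w_K\Lambda.\tag{S18}$$
In particular, $w_kL_k\le Cw_K\Lambda$. Together with (S17), this implies
$$|\hat G_k\,\mathcal Dw_k|\le CL_kw_k^2\le Cw_K\Lambda/L_0.\tag{S19}$$

Apply the product rule to (S16). Use (S18) to replace each $w_k$ by $w_K$, then use (S15) and (S19):
$$\mathcal D\Phi\ge w_K\Lambda\Big(1-\frac C\beta-\frac C\Lambda-\frac C{L_0}\Big).$$
By (S14),
$$\frac1{w_K\Lambda}\le\frac{L_0}\Lambda+\frac C\beta\le1+\frac C\Lambda+\frac C\beta.$$
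Both $\Lambda$ and $L_0$ tend to infinity as $x\to0$. Choosing first $\beta$ large and then a small ball, we get $1-\varepsilon\le\mathcal D\Phi\le M$ on the part of $\Omega'$ in that ball, with $M:=C\beta^m$.

The set $X^{d-1}$ is null, and $\nabla f=0$ almost everywhere on the level set $Z$. So for almost every $x$ in the ball, $\langle\nabla\Phi(x),\nabla f(x)\rangle$ lies between $(1-\varepsilon)f(x)$ and $Mf(x)$. The set $\partial f(x)$ is the convex hull of the limits of gradients taken outside any prescribed null set (Clarke, 1983, Theorem 2.5.1). Since $\nabla\Phi$ and $f$ are continuous, (5) follows for every $x$ in the ball and every $g\in\partial f(x)$. □

## C Proofs of the Results for SGD

### C.1 A one-step inequality

Let $z$ be a local minimizer, and take $\Phi$ from Theorem 2.1 with $\varepsilon=1/2$. Choose $r_0$ so that the theorem applies and $f\ge f(z)$ on $\bar B(z,2r_0)$. Put $H:=2\operatorname{Lip}(\nabla\Phi)+1$. For $r\le r_0$, define
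$$\Psi(y):=\begin{cases}2\Phi(y),&\|y-z\|\le r,\\ r^2/2,&\text{otherwise.}\end{cases}$$
For $x\in\bar B(z,r)$ and every $y\in\mathbb R^d$, we claim that
$$\Psi(y)\le\Psi(x)+2\langle\nabla\Phi(x),y-x\rangle+H\|y-x\|^2.$$
If $\|y-z\|\le2r$, then $\Psi(y)\le2\Phi(y)$ by (4), and the claim follows from the smoothness of $\Phi$. Otherwise $\|y-x\|\ge r$. Since $\nabla\Phi(z)=0$, we have $\|\nabla\Phi(x)\|\le r\operatorname{Lip}(\nabla\Phi)$, so the right side is at least $r^2$.

Combining the claim with (3) and (5), whenever $x_t\in\bar B(z,r)$ we have
$$\Psi(x_{t+1})\le\Psi(x_t)-\alpha_t\big(f(x_t)-f(z)\big)-2\alpha_t\langle\nabla\Phi(x_t),g_t-\mathbb E_tg_t\rangle+H\alpha_t^2\|g_t\|^2.\tag{S20}$$

### C.2 Proof of Theorem 2.2

For each integer $k\ge1$ and each local minimizer $z$, take $r:=\min\{r_0(z),1/k\}$. For fixed $k$, the open balls $B(z,r/2)$ cover the set of local minimizers. Select a countable subcover for each $k$.

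For a selected pair $(z,r)$, let $J_t:=\mathbf 1\{\|x_t-z\|\le r\}$. Almost surely on $\{\sum_t\alpha_t^2<\infty\}$, both series
$$\sum_tJ_t\alpha_t\langle\nabla\Phi(x_t),g_t-\mathbb E_tg_t\rangle,\qquad\sum_tJ_t\alpha_t^2\|g_t\|^2\tag{S21}$$
converge. To see this, multiply the $t$th terms by the $\mathcal F_t$-measurable indicator of $\{\sum_{s\le t}\alpha_s^2\le n\}$. The first series becomes an $L^2$-bounded martingale and the second has finite expectation. Then take the union over $n$. Discard the null sets for all selected pairs.

Consider a remaining trajectory that satisfies (2) and has a local minimizer $x_\infty$ as a cluster point. Fix $k$ and a selected pair with $x_\infty\in B(z,r/2)$. There are arbitrarily late times $s$ with $x_s\in B(z,r/2)$, and at these times $\Psi(x_s)\le3r^2/8$. By (S21), we can choose such an $s$ so that the last two terms of (S20), multiplied by $J_t$, sum to at most $r^2/16$ over every interval starting at $s$.

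If $x_s,\dots,x_t\in\bar B(z,r)$, summing (S20) gives
$$\Psi(x_{t+1})+\sum_{u=s}^t\alpha_u\big(f(x_u)-f(z)\big)\le\frac{7r^2}{16}<\frac{r^2}2.$$
The sum is nonnegative, so $x_{t+1}\in\bar B(z,r)$. By induction, a tail of the trajectory lies in a ball of radius at most $1/k$. Since $k$ was arbitrary, $x_t\to x_\infty$.

The same display gives $\sum_{t\ge s}\alpha_t(f(x_t)-f(z))<\infty$. Because $\sum_t\alpha_t=\infty$, this forces $f(x_\infty)=f(z)$, and the summability claim follows. □

### C.3 Proof of Proposition 2.3

Sum (S20) over $t<\min(\tau,T)$ and take expectations. We have $\Psi\ge0$, $\Psi(x_\tau)=r^2/2$ on $\{\tau\le T\}$, and $\Psi(x_0)\le\frac32\|x_0-z\|^2$. This gives (6).

For the stated constant stepsize, the right side of (6) is at most $5D^2/2$. Hence $\mathbb P(\tau\le T)\le5D^2/r^2\le\delta/2$. By Markov's inequality, the sum in (6) exceeds $5D^2/\delta$ with probability at most $\delta/2$. Outside these two events, division by $\alpha_0T$ gives (7). □

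### C.4 Proof of Corollary 2.4

We use the rate-transfer principle of Anonymous (2026, Proposition D.1) in the following form. Let $R_t,F_t$ be nonnegative integrable adapted processes with
$$\mathbb E_tR_{t+1}\le R_t-\alpha_tF_t+C\alpha_t^2,\qquad\mathbb E_tF_{t+1}\le F_t+C\alpha_t^2,\tag{S22}$$
where $\alpha_t$ is deterministic and square summable. Let $b_t>0$ be deterministic and satisfy, with the first two bounds required only eventually,
$$b_{t+1}-b_t\le C\alpha_t,\quad b_{t+1}\alpha_t\le C,\quad\sum_tb_{t+1}\alpha_t^2<\infty,\quad\sum_t\frac{\alpha_t}{b_t}=\infty.\tag{S23}$$
Then $b_tF_t\to0$ almost surely.

Fix a selected pair $(z,r)$ from Appendix C.2 and an integer $s$. For $t\ge s$, let $I_t$ be the indicator that $x_s,\dots,x_t\in\bar B(z,r)$. Put
$$R_t:=I_t\Psi(x_t),\qquad F_t:=I_t\big(f(x_t)-f(z)\big).$$
Both processes are bounded, and (S20) gives the first recursion in (S22).

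Let $L$ be a Lipschitz constant of $\nabla f$ on $\bar B(z,2r)$. For $x\in\bar B(z,r)$ and every $y$,
$$\mathbf 1\{\|y-z\|\le r\}\big(f(y)-f(z)\big)\le f(x)-f(z)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^2.$$
For $y\in\bar B(z,2r)$, this follows from smoothness and $f(y)\ge f(z)$. For other $y$, it follows from $\|\nabla f(x)\|\le Lr\le L\|y-x\|$. Taking conditional expectations gives the second recursion in (S22).

For the first schedule, take $b_t=(t+1)^q$. The four conditions in (S23) follow, in order, from $q\le1-p$, $q\le p$, $q<2p-1$ and $p+q\le1$. For the second schedule, take $b_t=t^{1/3}/h(t)$ for large $t$. Then $b_{t+1}-b_t=O(b_t/t)=O(\alpha_t)$ and $b_{t+1}\alpha_t\to0$, while $b_{t+1}\alpha_t^2=O(1/(t\,h(t)^3))$ is summable and $\alpha_t/b_t=1/t$.

Thus $b_tF_t\to0$ almost surely, simultaneously for the countably many choices of $(z,r,s)$. By Appendix C.2, almost every trajectory under consideration has one choice for which $I_t=1$ for all $t\ge s$ and $f(z)=f(x_\infty)$. This proves both rates.

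Finally, the examples of Anonymous (2026, Corollary 2.3) exclude every exponent above $\min\{1-p,2p-1\}$. Their objectives are smooth, convex and piecewise polynomial, and their oracles satisfy (3). By Theorem 2.1 of that paper, their iterates converge to the minimizer almost surely. They therefore belong to the present class, which proves the sharpness claim. □
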